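# Distributed Detection Under a Rényi Covertness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor helps a decision center test between two hypotheses over a discrete memoryless channel (DMC) while hiding from a warden. Salihou Adamou and Wigger found the Stein-exponent when covertness is measured by Kullback–Leibler (KL) divergence, and attained it without a key on fully-connected DMCs. We determine how far this covertness guarantee can be strengthened. In their model, with null marginals of full support and unrestricted keys, we give a single-letter Stein-exponent for the Rényi divergence of every order $q\in(1,\infty]$. On fully-connected DMCs, the KL exponent survives exactly up to a critical order $q^*>1$. This order is finite whenever the KL exponent is set by the sources and exceeds the local exponent. In that regime, the KL exponent is attainable without a key at some order $q>1$ if, and only if, the observations are dependent under the alternative or some input distribution is more visible to the decision center than to the warden. Otherwise the key length must be linear in the blocklength. On fully-connected binary-input DMCs, the optimal exponent also needs a key of linear length at every finite order above $q^*$, although it needs no key at orders $1$ and $\infty$.

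## I. Introduction

A sensor observes $U^n$, and a decision center observes a correlated sequence $V^n$. The decision center must decide which of two memoryless laws produced the pair. The Stein-exponent is the fastest exponential decay of its Type-II error probability at a fixed Type-I level.

For a noiseless link carrying $o(n)$ bits and an alternative of full support, this exponent is due to Han [2] and to Shalaby and Papamarcou [3]. Bounhar, Sarkiss and Wigger treated DMCs with sublinear input cost [4] and introduced the covert version of the problem [5]. Salihou Adamou and Wigger [1] solved the covert version for the KL divergence. They showed that it has the same exponents as an expected sublinear cost constraint, and they left other covertness measures open.

On a fully-connected DMC, the optimal scheme of [1] is silent on typical observations and sends a nonzero symbol $n$ times on all others. The KL divergence tolerates this because the alarm is rare. When the alarm does occur, the warden obtains overwhelming evidence of it. A vanishing Rényi divergence of order $q>1$ limits such evidence. By Hölder's inequality, it forces every test of the warden to satisfy
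$$P_{\text{detection}}\le(1+o(1))\,P_{\text{false alarm}}^{\,1-1/q},$$
even at exponentially small false-alarm levels. Order $2$ is $\chi^2$-covertness, and order $\infty$ bounds the likelihood ratio pointwise. For any fixed $q>1$, the scheme of [1] violates this constraint once its typicality radius is small.

We find the Stein-exponent at every order when the key is unrestricted (Theorem 1). On fully-connected DMCs, the optimal sensor makes its alarm stronger as its observation becomes less likely. The exponents of [1] then remain achievable up to a critical order and no further (Theorem 2). For the example in [1], with covertness under the null hypothesis and a sufficiently reliable channel, we compute this order exactly. It is below $1.42$. The formula also settles total variation and other $f$-divergences of polynomial growth on fully-connected DMCs (Corollary 1).

We then turn to the key, which [1] does not need on fully-connected DMCs. When the exponent is set by the sources and exceeds the local one, Theorem 3 says exactly when the key remains unnecessary at orders close to one. Theorem 4 gives a single-letter lower bound on the key rate. For binary inputs, the bound is positive at all finite orders above the critical one.

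Covert message transmission was studied in [6], and under several covertness measures in [7]. The function $J_q$ below comes from the work of Yu and Tan [8] and Yu [9] on Rényi resolvability. Our scheme for small orders uses pulse-position modulation, as in [10], and Hayashi's soft-covering estimate [11]. It lets source correlation take the place of a key, a role played by channel states in [12]. The key converses use Marton's sequential coupling [13], the telescoping argument for comparing two channels [14], and hypercontractivity [15] in the manner of [16]. A Gaussian counterpart of Lemma 3, with identical channels to the two receivers, follows from a convexity theorem of Chen [17].

***Notation:*** Logarithms are natural. For a probability mass function (pmf) $\psi$, we write $\langle\psi,c\rangle$ for the mean of a function $c$, and $\psi\Gamma$ for the output of the channel $\Gamma$. The same notation is used for $n$ channel uses. The strongly typical set of radius $n^{-1/3}$ is $\mathcal T(P)$. The letter $C$ denotes a positive constant that depends only on the sources, the channel and the Type-I level, and may change between lines.

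## II. Problem Setup

All alphabets are finite. The pairs $(U_i,V_i)$ are i.i.d. with law $P_{UV}$ under $\mathcal H=0$ and $Q_{UV}$ under $\mathcal H=1$. As in [1], $Q_{UV}>0$. We also assume $P_U>0$ and $P_V>0$.

A key $S$ is uniform on $\mathcal K$ and independent of the sources. The sensor sends $X^n=f^{(n)}(U^n,S)$, and the decision center outputs $\hat{\mathcal H}=g^{(n)}(V^n,Y^n,S)$. The Type-I and Type-II error probabilities are $\alpha_n$ and $\beta_n$.

Input $x$ produces $Y\sim\Gamma_x$ at the decision center and $Z\sim W_x$ at the warden. Input $0$ stands for silence. After unused outputs are deleted, the channel conditions of [1] read
$$\Gamma_0>0,\qquad W_0>0,\qquad W_0\notin\operatorname{conv}\{W_x:x\ne0\}.$$
The DMC is *fully-connected* if $\gamma\triangleq\min_{x,y}\Gamma_x(y)>0$. Otherwise it is *partially-connected*, and $\Gamma_{\hat x}(y^*)=0$ for some $\hat x,y^*$.

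By separation, there is a function $h$ with $\langle W_0,h\rangle=0$ and $\langle W_x,h\rangle\ge1$ for all $x\neq0$. Pinsker's inequality then gives
$$D(\psi W\|W_0)\ge(1-\psi(0))^2/C.\tag{1}$$

Let $L_H\triangleq P_{Z^n|\mathcal H=H}/W_0^{\otimes n}$. Norms of likelihood ratios are taken under $W_0^{\otimes n}$. For $q\in(1,\infty]$, put $\rho\triangleq1-1/q$. *Covertness of order $q$* means
$$D_q\big(P_{Z^n|\mathcal H=H}\,\|\,W_0^{\otimes n}\big)=\rho^{-1}\log\|L_H\|_q\to0.\tag{2}$$
Order $1$ refers to the KL divergence. The constraint is imposed either for $H=0$ alone or for both hypotheses. We treat the two scenarios together by setting $\mathcal P\triangleq\{P_U\}$ in the first and $\mathcal P\triangleq\{P_U,Q_U\}$ in the second.

**Definition 1.** Fix $\epsilon\in[0,1)$. Let $\theta_q(R)$ be the supremum of $\varliminf-\frac1n\log\beta_n$ over schemes that are covert of order $q$ and satisfy $\varlimsup\alpha_n\le\epsilon$ and $\varlimsup\frac1n\log|\mathcal K|\le R$. Let $\theta_q$ be the same supremum with no restriction on the key.

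## III. Results

For a pmf $\pi$ on $\mathcal U$, define
$$E(\pi)\triangleq\min_{\tilde\pi:\ \tilde\pi_U=\pi,\ \tilde\pi_V=P_V}D(\tilde\pi\|Q_{UV}),\qquad \Delta(\pi)\triangleq\min_{\pi_0\in\mathcal P}D(\pi\|\pi_0).$$
By Lagrange multipliers, the minimizer in $E(\pi)$ has the form
$$\tilde\pi(u,v)=Q_{UV}(u,v)\,e^{\phi(u)+\phi'(v)}\quad\text{on }\operatorname{supp}(\pi)\times\mathcal V.\tag{3}$$
Let $c(x)\triangleq D(\Gamma_0\|\Gamma_x)$, and let $x_1$ attain its maximum $c_{\max}$. Put
$$E_{\rm loc}\triangleq D(P_V\|Q_V)=\min_\pi E(\pi),\qquad E_0\triangleq\min_{\pi_0\in\mathcal P}E(\pi_0).$$
The three exponents of [1] are $E_1=E(P_U)$, $E_2=E_{\rm loc}+c_{\max}$ and $E_3=E(Q_U)$. Theorems 1 and 2 of [1] state that $\theta_1=E_1$ for partially-connected DMCs and $\theta_1=\min\{E_0,E_2\}$ for fully-connected ones.

For fully-connected DMCs, define
$$J_q(\psi)\triangleq\max_{T}\Big[\rho D(\psi T\|W_0)-\sum_x\psi(x)D(T_x\|W_x)\Big],\qquad G_q(\delta)\triangleq\max_{\psi:\,J_q(\psi)\le\delta}\langle\psi,c\rangle,$$
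where $T$ ranges over channels from $\mathcal X$ to $\mathcal Z$ with $T_x\ll W_x$.

**Theorem 1 (Stein-Exponent).** Let $q\in(1,\infty]$.

1. If the DMC is fully-connected, then
$$\theta_q=\min_\pi\big[E(\pi)+G_q(\Delta(\pi))\big],\tag{4}$$
and a key of rate $\log|\mathcal X|$ suffices.
2. If the DMC is partially-connected, then
$$\theta_q=E_1\ \text{ for }q<\infty,\qquad\theta_\infty=E_0.\tag{5}$$

*Proof:* See Sections IV-B, IV-C and V-B. ∎

**Remark 1.** If $\theta_1>E_{\rm loc}$, then (4) exceeds $E_{\rm loc}$ at every order, because $G_q(\delta)>0$ for $\delta>0$. On fully-connected DMCs, a sensor that is useful at order $1$ is thus useful even at order $\infty$.

The next two theorems focus on the regime in which communication helps and the sources set the exponent:
$$E_{\rm loc}<E_0\le E_2.\tag{6}$$
Let $\pi_0\in\mathcal P$ attain $E_0$, and let $\sigma^2$ be the variance under $\pi_0$ of the corresponding $\phi$ in (3). Under (6) we have $\sigma>0$, since a constant $\phi$ gives $E_0=E_{\rm loc}$. Define
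$$\kappa^2\triangleq\max_{\psi:\,\psi(0)=0}\frac{\langle\psi,c\rangle^2}{\chi^2(\psi W\|W_0)},\qquad\lambda\triangleq\sup_{\psi:\,\psi(0)<1}\frac{D(\psi\Gamma\|\Gamma_0)}{D(\psi W\|W_0)}.$$

**Theorem 2 (Critical Order).** For a fully-connected DMC, there is $q^*\in(1,\infty]$ such that $\theta_q=\theta_1$ if, and only if, $q\le q^*$. Under (6),
$$q^*\le1+\kappa^2/\sigma^2.\tag{7}$$

*Proof:* The exponent $\theta_q$ is nonincreasing in $q$. By Lemma 1 below, it is continuous on $(1,\infty]$. Section IV-D shows that $\theta_q=\theta_1$ for $q$ near $1$, and Section V-C proves (7). ∎

**Theorem 3 (Key at Small Orders).** Let the DMC be fully-connected, and assume (6).

1. If $Q_{UV}\ne Q_U\times Q_V$ or $\lambda>1$, then $\theta_1$ is achievable without a key for all $q$ close enough to $1$.
2. Otherwise, $\theta_q(R)<\theta_1$ for all $q>1$ and $R<\rho^2/C$. If moreover $\lambda<1$ or $\Gamma_0\notin\operatorname{conv}\{\Gamma_x:x\ne0\}$, this holds for all $R<\rho/C$.

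In both cases, $\theta_q(C\rho)=\theta_1$ for all $q$ close enough to $1$.

*Proof:* See Sections IV-D and V-D. ∎

For binary inputs, the least key rate in the second case is therefore $\Theta(q-1)$ as $q\downarrow1$.

**Theorem 4 (Key Above the Critical Order).** Let the DMC be fully-connected with distinct rows $\Gamma_x$, and let $1<q<\infty$. Let $\pi$ attain (4), and let $\Psi$ be the set of maximizers in $G_q(\Delta(\pi))$. If $\theta_q(R)=\theta_q$, then
$$R\ \ge\ \min_{\psi\in\Psi}\sum_x\psi(x)D_q(W_x\|W_0)-\frac{\Delta(\pi)}{\rho}.\tag{8}$$
For binary inputs, this bound is positive whenever $q^*<q<\infty$, whereas $\theta_\infty$ is achievable without a key.

*Proof:* See Section V-E and the end of Section IV-B. ∎

**Corollary 1 (Other Covertness Measures).** Let $f:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $1$. Suppose that $\log f(t)/\log t\to q\in[1,\infty)$ as $t\to\infty$. On a fully-connected DMC with unrestricted key, replacing (2) by $\mathbb E_{W_0^{\otimes n}}f(L_H)\to0$ gives the Stein-exponent $\theta_q$. In particular, total variation gives $\theta_1$ and $\chi^2$ gives $\theta_2$.

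*Proof:* Each of the constraints forces $L_H\to1$ in probability, and hence in $L^1$. By uniform integrability, covertness of any order $p>q$ implies the $f$-constraint, and the $f$-constraint implies covertness of every order $p\in(1,q)$. Let $p\to q$, using continuity and $q^*>1$. For $q=1$, the converse under $\|L_H-1\|_1\to0$ is in Section V-B. ∎

**Example 1.** Take the sources of [1, Example 1], with rows indexed by $u$:
$$P_{UV}=\begin{pmatrix}0.40&0.10\\0.20&0.30\end{pmatrix},\qquad Q_{UV}=\begin{pmatrix}0.15&0.25\\0.35&0.25\end{pmatrix}.$$
The channels $\Gamma$ and $W$ are binary symmetric, with crossover probabilities $p\in(0.4,0.6)$ and $0.38$. Impose covertness under $\mathcal H=0$ only. Condition (6) says that $c_{\max}=(1-2p)\log\frac{1-p}p$ is at least $E_1-E_{\rm loc}\approx0.031$. Appendix D shows that (7) is then an equality:
$$q^*=1+\frac{589\,c_{\max}^2}{36\log^2(5/3)}\in[1.06,\,1.42].$$
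Thus $\chi^2$-covertness strictly lowers the exponent, and attaining the lower exponent takes a key of linear length. Near order $1$ there is no loss and no key is needed, although the warden has the better channel.

## IV. Proof of Achievability Results

### A. Common Definitions and Lemmas

Parts 2 and 3 of the following lemma are essentially contained in [9]. Appendix A gives a short proof.

**Lemma 1.**

1. $J_q$ is continuous and convex, and $\rho D(\psi W\|W_0)\le J_q(\psi)\le\rho D_q(\psi W\|W_0)$. The function $G_q$ is nondecreasing and uniformly continuous, with $G_q(0)=0$. The right side of (4) is continuous in $\rho\in(0,1]$.
2. If a random input $X^n$ induces the likelihood ratio $L$ at the warden, then $\Pr[X^n\text{ has type }\psi]\le\|L\|_q\,e^{-nJ_q(\psi)}$.
3. If $X^n$ is uniform on the type class of $\psi$, then $\|L\|_q\le\operatorname{poly}(n)\,e^{nJ_q(\psi)}$.

In all our schemes, the sensor computes the type $\pi$ of $U^n$. It then either stays silent or applies a rule $f_\pi:\mathcal U^n\times\mathcal K\to\mathcal X^n$. Let $L^\pi$ be the warden's likelihood ratio when $f_\pi$ is applied to $U^n\sim\pi^{\otimes n}$. On the type class of $\pi$, every $\pi_0\in\mathcal P$ satisfies $\pi_0^{\otimes n}\le e^{-n\Delta(\pi)}\pi^{\otimes n}$. Hence, under each constrained hypothesis,
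$$\|L_H\|_q\le1+\sum_{\pi\text{ not silent}}e^{-n\Delta(\pi)}\|L^\pi\|_q.\tag{9}$$
The method of types and uniform continuity of $D(\cdot\|Q_{UV})$ give, uniformly in $\pi$,
$$\Pr[U^n\text{ has type }\pi,\ V^n\in\mathcal T(P_V)\mid\mathcal H=1]\le e^{-nE(\pi)+o(n)}.\tag{10}$$

On a fully-connected DMC, say that $y^n$ *excludes* $x^n$ if
$$\sum_i\log\frac{\Gamma_0(y_i)}{\Gamma_{x_i}(y_i)}\ge\sum_ic(x_i)-n^{2/3}.$$
Hoeffding's inequality and a change of measure give, respectively,
$$\Pr[Y^n\text{ does not exclude }x^n\mid X^n=0^n]\le e^{-n^{1/3}/C},\tag{11}$$
$$\Pr[Y^n\text{ excludes }x^n\mid X^n=x^n]\le e^{-\sum_ic(x_i)+n^{2/3}}.\tag{12}$$

### B. Achievability of (4)

*1) Coding scheme:* Fix $\xi>0$, and let $|\mathcal K|=|\mathcal X|^n$. For each type with $\Delta(\pi)>2\xi$, round a maximizer in $G_q(\Delta(\pi)-2\xi)$ to a type $\psi_\pi$. For large $n$,
$$J_q(\psi_\pi)\le\Delta(\pi)-\xi,\qquad\langle\psi_\pi,c\rangle\ge G_q(\Delta(\pi)-2\xi)-\xi.$$
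Let $s\mapsto x^n(\pi,s)$ map $\mathcal K$ onto the type class of $\psi_\pi$ as evenly as possible.

*Sensor:* Stay silent if $\Delta(\pi)\le2\xi$. Otherwise send $x^n(\pi,S)$.

*Decision Center:* Declare $\hat{\mathcal H}=0$ exactly when $V^n\in\mathcal T(P_V)$ and $Y^n$ excludes all the words $x^n(\pi,S)$.

*2) Analysis of the covertness constraint:* The law of $x^n(\pi,S)$ is at most twice the uniform law on its type class. By Lemma 1 and (9), $\|L_H\|_q\le1+\operatorname{poly}(n)e^{-n\xi}$.

*3) Analysis of error probabilities:* Under $\mathcal H=0$, the sensor is silent with probability tending to one. A union bound over (11) gives $\alpha_n\to0$. By (10) and (12), the Type-II exponent is at least
$$\min_\pi\big[E(\pi)+G_q((\Delta(\pi)-2\xi)^+)\big]-\xi.$$
Letting $\xi\to0$ gives (4).

Suppose now that $\mathcal X=\{0,1\}$ and $q=\infty$. Take both $T_x$ to be the point mass at a maximizer of $W_1/W_0$. This shows that $J_\infty(\psi)\ge\psi(1)D_\infty(W_1\|W_0)$. A single word of type $\psi$ therefore has $\|L\|_\infty\le e^{nJ_\infty(\psi)}$, and the key can be dropped.

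### C. Achievability of (5)

We adapt the schemes of [1]. An alarm consists of the symbol $\hat x$ in $m_n\to\infty$ agreed positions. The decision center declares $\hat{\mathcal H}=0$ exactly when $V^n\in\mathcal T(P_V)$ and one of these positions shows $y^*$. An alarm is never missed, and silence is recognized with probability tending to one.

For $q<\infty$, the sensor raises the alarm when $D(\pi\|P_U)>n^{-1/2}$. The key selects one uniform position in each of $m_n$ frames of length $\lfloor n/m_n\rfloor$. The alarm's likelihood ratio is a product of $m_n$ independent averages of bounded i.i.d. variables with mean one. Its $q$-norm tends to one when $m_n$ is constant, and hence also when $m_n$ grows slowly enough. Since $L_H$ is a convex combination of this ratio and $1$, (2) holds under both hypotheses. By (10), the exponent is at least $E_1$.

For $q=\infty$, the sensor raises the alarm when $\Delta(\pi)>n^{-1/2}$, in the first $\lfloor n^{1/3}\rfloor$ positions. By (9), $\|L_H\|_\infty\le1+\operatorname{poly}(n)e^{-\sqrt n+Cn^{1/3}}$. By (10), the exponent is at least $E_0$.

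### D. Achievability of $\theta_1$ at Orders Close to One

Assume $c_{\max}>0$, since otherwise silence is optimal. For $\pi_0\in\mathcal P$, let $\tilde\pi_0$ be the minimizer in $E(\pi_0)$. By (3) and Pinsker's inequality, there is a constant $\Lambda>0$ such that
$$Q_{UV}^{\otimes n}(u^n,v^n)\le\tilde\pi_0^{\otimes n}(u^n,v^n)\,e^{-n(E_0-\Lambda\sqrt{D(\pi\|\pi_0)})+o(n)}\tag{13}$$
for all $u^n$ of type $\pi$ and all $v^n\in\mathcal T(P_V)$.

*1) Choice of pulses:* For each $\pi_0$ we choose a map $b:\mathcal U^m\to\mathcal X$. With $(U^m,V^m)\sim\tilde\pi_0^{\otimes m}$ and the single input $X=b(U^m)$, put
$$\imath\triangleq\log\frac{P_{YV^m}}{\Gamma_0\times P_V^{\otimes m}},\qquad d_Y\triangleq\mathbb E\,\imath(Y,V^m),\qquad d_Z\triangleq D(P_Z\|W_0).$$
Under the assumptions of part 1 of Theorem 3, we can arrange that $d_Y>d_Z$.

- If $\lambda>1$, take $\psi$ with $D(\psi\Gamma\|\Gamma_0)>D(\psi W\|W_0)$. For large $m$, the law of $b(U^m)$ can approximate $\psi$ arbitrarily well. Since $d_Y\ge D(P_Y\|\Gamma_0)$, the claim follows.
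- If $Q_{UV}$ is not a product, then by (3) neither is $\tilde\pi_0$. Some $u_0$ thus has $a\triangleq\mathbb E[\tilde\pi_0(u_0|V)^2]>\pi_0(u_0)^2$. Let $b$ equal $x_1$ at $(u_0,\dots,u_0)$ and $0$ elsewhere. Then
$$d_Y\ge\tfrac12\|\Gamma_{x_1}-\Gamma_0\|_1^2\,a^m,\qquad d_Z\le\chi^2(W_{x_1}\|W_0)\,\pi_0(u_0)^{2m},$$
and a large $m$ works.

The *keyless version* of the scheme uses this $b$ and numbers $d_Z<r<\tau<d_Y$. The *keyed version* needs no further assumptions. It uses $b\equiv x_1$, $r=D_2(W_{x_1}\|W_0)$ and $\tau=d_Y/2$.

In both versions, Hoeffding's inequality gives $e_0>0$ such that a sum of $w$ independent copies of $\imath$ is at most $w\tau$ with probability at most $e^{-we_0}$. Let $\bar W_\pi$ be the law of $Z$ when $U^m\sim\pi^{\otimes m}$. By continuity, $D_q(\bar W_\pi\|W_0)\le r$ for $q$ near $1$ and $\pi$ near $\pi_0$.

*2) Coding scheme:* Fix a small $\rho\le1/2$. Put $d_\infty\triangleq D_\infty(W_{x_1}\|W_0)$ and $A\triangleq2\Lambda d_\infty/c_{\max}$. For a type $\pi$, write $\Delta=\Delta(\pi)$, and use the pulses of a $\pi_0$ that attains it.

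*Sensor:* There are three ranges.

- If $\Delta\le n^{-1/2}$, stay silent.
- If $\Delta>A^2\rho^2$, send $x_1$ in the first $\lfloor n\min\{1,\Delta/(2\rho d_\infty)\}\rfloor$ positions and $0$ afterwards.
- Otherwise use $w=\lfloor n/\ell\rfloor$ frames of length $\ell=\lfloor e_0/(\Lambda\sqrt\Delta)\rfloor$. In frame $j$, send $b(U_{(j)})$ at position $p_j(I,S)$ and $0$ elsewhere. Here $U_{(j)}$ is the $j$-th block of $m$ source symbols.

The index $I\in\{1,\dots,N\}$ and the codebook $p(i,s)\in\{1,\dots,\ell\}^w$ depend on $\pi$. Note that $n^{3/4}/C\le w\le C\rho n$. For small $\rho$, all blocks $U_{(j)}$ therefore lie in the first half of $U^n$.

In the keyed version, $N=1$ and $|\mathcal K|=\lceil e^{C\rho n}\rceil\ge e^{wr}$. In the keyless version, $|\mathcal K|=1$, $N=\lceil e^{wr}\rceil$, and $I$ is a function of the second half of $U^n$. For small $\rho$, each realization of that half has probability at most $1/N$ under $\pi^{\otimes n}$. Assigning these realizations one by one to the currently lightest index gives each index probability at most $2/N$.

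*Decision Center:* Declare $\hat{\mathcal H}=0$ exactly when $V^n\in\mathcal T(P_V)$, $Y^n$ excludes every word $(x_1^k,0^{n-k})$, and
$$\sum_{j=1}^w\imath\big(Y_{j,p_j(i,S)},V_{(j)}\big)\le w\tau\tag{14}$$
for every type in the third range and every index $i$. Here $Y_{j,p}$ is the output at position $p$ of frame $j$.

*3) Analysis of the covertness constraint:* In the second range, $\|L^\pi\|_q\le e^{n\Delta/2}$ by the choice of length.

In the third range, draw the $M=N|\mathcal K|\ge e^{wr}$ codewords independently and uniformly. Let $K_1,\dots,K_M$ be their likelihood ratios when pulses have output law $\bar W_\pi$, and let $\bar K$ be the average. The map $t\mapsto t^{q-1}$ is concave and subadditive. Hence, for each $z^n$,
$$\mathbb E\bar K^q=\mathbb E[K_1\bar K^{q-1}]\le M^{1-q}\,\mathbb EK_1^q+(\mathbb EK_1)^q.$$
Average over $W_0^{\otimes n}$. The first term is at most one, because $D_q(\bar W_\pi\|W_0)\le r$. Since $D_q\le D_2$, the second is at most $(1+\chi^2(\bar W_\pi\|W_0)/\ell)^{(q-1)w}$. As $L^\pi\le2\bar K$, some codebook satisfies
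$$\|L^\pi\|_q\le4e^{C\rho n/\ell^2}\le4e^{C\rho n\Delta}\le4e^{n\Delta/2}$$
for small $\rho$. Now (9) gives $\|L_H\|_q\le1+\operatorname{poly}(n)e^{-\sqrt n/2}$.

*4) Analysis of error probabilities:* Under $\mathcal H=0$, the law of $(V^n,Y^n,S)$ is within $o(1)$ of $P_V^{\otimes n}\times\Gamma_0^{\otimes n}\times P_S$ in total variation. Under this product law $\mathbb Ee^{\imath}=1$, so for each type, (14) fails for some index with probability at most $Ne^{-w\tau}\le2e^{-n^{3/4}/C}$. Together with (11), this gives $\alpha_n\to0$.

We bound $\beta_n$ type by type. By (13), silent types have exponent at least $E_0$.

In the second range, (10) and (13) give the source exponent $\max\{E_{\rm loc},E_0-\Lambda\sqrt\Delta\}$. By (12) and the choice of $A$, the channel adds at least $\min\{c_{\max},\Lambda\sqrt\Delta\}$. The sum is at least $\min\{E_2,E_0\}$.

In the third range, apply (13). When $f_\pi$ is used on sources with law $\tilde\pi_0^{\otimes n}$, the terms of (14) at the true index are independent copies of $\imath$. They pass the test with probability at most $e^{-we_0}\le e^{e_0-n\Lambda\sqrt\Delta}$. The exponent is again at least $E_0$.

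The scheme thus achieves $\min\{E_0,E_2\}=\theta_1$.

## V. Proof of Converse Results

### A. Common Definitions and Lemmas

Fix a scheme with $\varlimsup\alpha_n\le\epsilon$ and Type-II exponent at least $\theta$. Assume that $\|L_H-1\|_1\to0$ under each constrained hypothesis, which follows from (2). Let $k=\lceil n^{2/3}\rceil$. Under these hypotheses,
$$\Pr[X^n\text{ has more than }k\text{ nonzero symbols}]\to0.\tag{15}$$
Indeed, by Chebyshev's inequality, the event $\sum_ih(Z_i)>k/2$ has probability $o(1)$ under silence and $1-o(1)$ under any such input.

Fix a pmf $\pi$, with minimizer $\tilde\pi$ as in (3). Let $\tilde P$ be the law of the system when $(U^n,V^n)$ has law $\tilde\pi^{\otimes n}$ conditioned on $\mathcal T(\pi)\times\mathcal T(P_V)$. The conditioning event has probability $1-o(1)$. By (3),
$$Q_{UV}^{\otimes n}(u^n,v^n)\ge e^{-nE(\pi)-o(n)}\tilde P(u^n,v^n).\tag{16}$$
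Similarly, $\tilde P(u^n)\le e^{n\Delta(\pi)+o(n)}\pi_0^{\otimes n}(u^n)$ for some $\pi_0\in\mathcal P$. If (2) holds, the warden's likelihood ratio under $\tilde P$ therefore satisfies
$$\|\tilde L\|_q\le e^{n\Delta(\pi)+o(n)}.\tag{17}$$

In the next three lemmas, the DMC is fully-connected. For a pmf $\mu$ on $\mathcal X^n$, define $F(\mu)\triangleq\frac1nD(\Gamma_0^{\otimes n}\|\mu\Gamma)$. Let $\hat\psi$ denote the type of $X^n$. By convexity,
$$F(\mu)\le\mathbb E_\mu\langle\hat\psi,c\rangle\le c_{\max}.\tag{18}$$
Let $\mu_{v^n,s}$ be the law of $X^n$ given $(V^n,S)=(v^n,s)$ under $\tilde P$, and put $\eta\triangleq(1-\epsilon)/3$.

**Lemma 2.** For all large $n$, $\ \tilde P\big[F(\mu_{V^n,S})\ge\theta-E(\pi)-o(1)\big]\ge\eta$.

*Proof:* Let $\mathcal A(v^n,s)$ be the set of outputs on which $\hat{\mathcal H}=0$, and let $\mathcal A^k$ be its Hamming $k$-neighborhood. As in [1], couple $Y^n$ with a silent output sequence that agrees with it wherever $X_i=0$. By (15) under $\mathcal H=0$, the mean of $\Gamma_0^{\otimes n}(\mathcal A^k(V^n,S))$ is at least $3\eta-o(1)$.

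The law of $(V^n,S)$ under $\tilde P$ is within $o(1)$ of its law under $\mathcal H=0$. Hence the set $\mathcal G$ of pairs with $\Gamma_0^{\otimes n}(\mathcal A^k)\ge\eta$ has $\tilde P(\mathcal G)\ge2\eta-o(1)$.

On $\mathcal G$, the blowing-up lemma [13] gives $\Gamma_0^{\otimes n}(\mathcal A^{2k})\ge1-o(1)$ uniformly. Data processing and (18) then give
$$(\mu_{v^n,s}\Gamma)(\mathcal A^{2k})\ge e^{-nF(\mu_{v^n,s})-o(n)}.$$
Under any input, passing from $\mathcal A^{2k}$ to $\mathcal A$ loses at most a factor of $\gamma^{-2k}$ times the size of a Hamming ball of radius $2k$. This factor is $e^{o(n)}$. With (16),
$$\beta_n\ge e^{-nE(\pi)-o(n)}\,\tilde{\mathbb E}\big[e^{-nF(\mu_{V^n,S})}\mathbf 1_{\mathcal G}\big].$$
Markov's inequality concludes the proof. ∎

The next lemma says that an input that is hard to detect for the warden is hard to rule out for a weaker receiver.

**Lemma 3.** Suppose $\lambda\le1$. For any $n$ and $\mu$, put $d=\frac1nD(\mu W\|W_0^{\otimes n})$. Then $F(\mu)\le Cd^{3/4}$. If $\lambda<1$ or $\Gamma_0\notin\operatorname{conv}\{\Gamma_x:x\ne0\}$, then $F(\mu)\le Cd$.

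*Proof:* See Appendix B. ∎

The last lemma describes near-equality in (18).

**Lemma 4.** Suppose the rows $\Gamma_x$ are distinct. If pmfs $\mu_n$ on $\mathcal X^n$ satisfy $\mathbb E_{\mu_n}\langle\hat\psi,c\rangle-F(\mu_n)\to0$, then their entropies are $o(n)$.

*Proof:* See Appendix C. ∎

### B. Upper Bounds (4) and (5)

Let the DMC be fully-connected. By (17) and part 2 of Lemma 1, there is a sequence $\xi_n\to0$ with
$$\tilde P\big[J_q(\hat\psi)>\Delta(\pi)+\xi_n\big]\to0.\tag{19}$$
By continuity of $G_q$,
$$\tilde{\mathbb E}\big[(\langle\hat\psi,c\rangle-G_q(\Delta(\pi)))^+\big]\to0.\tag{20}$$
Together with (18) and Lemma 2, this gives $\theta\le E(\pi)+G_q(\Delta(\pi))$ for every $\pi$, which proves (4).

Suppose only that $\|L_H-1\|_1\to0$. For $\pi\in\mathcal P$, (15) and (18) give $\tilde{\mathbb E}F(\mu_{V^n,S})\to0$, so $\theta\le E_0$ by Lemma 2. For $\pi$ with $E(\pi)=E_{\rm loc}$, the bound $F\le c_{\max}$ gives $\theta\le E_2$. This is the converse used in Corollary 1.

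Now let the DMC be partially-connected. Since $D\le D_q$, the bound $\theta_q\le E_1$ follows from [1]. For $q=\infty$, choose $a>0$ with $1+ah>0$. Under each constrained hypothesis,
$$1+a\Pr[X^n\ne0^n]\le\mathbb E\prod_i(1+ah(Z_i))\le\|L_H\|_\infty\to1.$$
The sensor is thus silent with probability $1-o(1)$, both under $\mathcal H=0$ and under $\tilde P$ for $\pi\in\mathcal P$. The two laws of $(V^n,Y^n,S)$ are then within $o(1)$, so $\tilde P[\hat{\mathcal H}=0]\ge1-\epsilon-o(1)$. By (16), $\theta\le E_0$.

### C. Upper Bound (7)

Fix $1<q<\infty$. Write $\psi=(1-t)\delta_0+t\psi'$ with $\psi'(0)=0$, and let $\omega=\psi'W/W_0-1$. For small $t$, choose
$$T_0=W_0\Big(1+\frac{(q-1)t}{1-t}\,\omega\Big),\qquad T_x=W_x\ \text{ for }x\neq0.$$
Then $\psi T=W_0(1+qt\omega)$. Since $\rho q^2-(q-1)^2=q-1$, a Taylor expansion gives, uniformly in $\psi'$,
$$J_q(\psi)\ge\tfrac12(q-1)t^2\chi^2(\psi'W\|W_0)-O(t^3).$$
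By (1), the $\chi^2$ term is bounded away from zero, and $J_q(\psi)\to0$ forces $t\to0$. Hence
$$G_q(\delta)\le(1+o(1))\,\kappa\sqrt{2\delta/(q-1)}\quad\text{as }\delta\to0.$$

Center $\phi$ so that $\langle\pi_0,\phi\rangle=0$. For small $a>0$, consider the pmf $\tilde\pi_0(u,v)-a\,\pi_0(u)\phi(u)P_V(v)$. Its marginals are $\pi=\pi_0(1-a\phi)$ and $P_V$. By (3), its divergence from $Q_{UV}$ is $E_0-a\sigma^2+O(a^2)$. Also, $\Delta(\pi)\le a^2\sigma^2/2+O(a^3)$. Thus (4) gives
$$\theta_q\le E_0-a\sigma\Big(\sigma-\frac\kappa{\sqrt{q-1}}\Big)+o(a).$$
If $q>1+\kappa^2/\sigma^2$, the right side is below $E_0=\theta_1$ for small $a$.

### D. Lower Bound on the Key Rate in Theorem 3

Here $Q_{UV}$ is a product, so $E(\pi)=E_{\rm loc}+D(\pi\|Q_U)$. By (6), $\mathcal P=\{P_U\}$, $P_U\ne Q_U$ and $\theta_1=E_1$.

Under $\tilde P$, the sequences $U^n$ and $V^n$ are independent. Hence $\mu_{v^n,s}=\mu_s$ does not depend on $v^n$. By (17),
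$$\tilde{\mathbb E}\,D(\mu_SW\|W_0^{\otimes n})=D(\tilde P_{Z^n}\|W_0^{\otimes n})+I(S;Z^n)\le n\big(\Delta(\pi)/\rho+R+o(1)\big).$$
Let $a\in\{3/4,1\}$ be the applicable power in Lemma 3. Lemmas 2 and 3 and Jensen's inequality give
$$\theta_q(R)\le E(\pi)+C\big(\Delta(\pi)/\rho+R\big)^a.$$
Take $\pi=(1-t)P_U+tQ_U$. Then $E(\pi)\le E_1-tD(P_U\|Q_U)$ and $\Delta(\pi)\le Ct^2$.

Suppose $\theta_q(R)=E_1$ with $0<R\le1$. The choice $t=\sqrt{\rho R}$ yields $\sqrt{\rho R}\le CR^a$. This gives $R\ge\rho^2/C$ for $a=3/4$, and $R\ge\rho/C$ for $a=1$. Monotonicity in $R$ excludes $R=0$.

### E. Lower Bound (8)

Suppose $\theta_q(R)=\theta_q$. A diagonal argument gives one sequence of schemes with key rate at most $R$ and exponent $\theta_q$. Let $\pi$ attain (4), let $G=G_q(\Delta(\pi))$, and let $d^*$ be the minimum in (8).

*Step 1: The decision center can list the input.* By Lemma 2 and (20), there is a set of pairs $(v^n,s)$ with $\tilde P$-probability at least $\eta/2$ on which, uniformly,
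$$F(\mu_{v^n,s})\ge G-o(1),\qquad\mathbb E_{\mu_{v^n,s}}(\langle\hat\psi,c\rangle-G)^+=o(1).$$
On this set, (18) is tight up to $o(1)$, and $\langle\hat\psi,c\rangle\to G$ in probability. By (19) and compactness, the distance from $\hat\psi$ to $\Psi$ also tends to zero in probability there.

By Lemma 4, these $\mu_{v^n,s}$ have entropy $o(n)$. Markov's inequality puts half of the mass of each on $e^{o(n)}$ words. We thus obtain lists $\mathcal L(v^n,s)$ of size at most $N_n=e^{o(n)}$ such that
$$\tilde P[X^n\in\mathcal L(V^n,S)]\ge\eta/5,$$
and every listed word satisfies
$$\sum_iD_q(W_{x_i}\|W_0)\ge n(d^*-o(1)).\tag{21}$$

*Step 2: The key alone can list the input.* We use the hypercontractivity theorem of Ahlswede and Gács [15]. For an i.i.d. pair whose one-letter pmf is positive on a finite product set, it gives $\zeta>0$ such that
$$\mathbb E\big[\Pr(U^n\in\mathcal B\mid V^n)^2\big]\le\Pr(U^n\in\mathcal B)^{1+\zeta}\quad\text{for all }n\text{ and }\mathcal B.$$
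Work under $\tilde\pi^{\otimes n}$, which changes probabilities by $o(1)$. Call $x^n$ *light* for $s$ if $\Pr[X^n=x^n\mid S=s]\le(nN_n)^{-1/\zeta}$. For each $s$, the Cauchy–Schwarz inequality gives
$$\Pr[X^n\text{ is listed and light}\mid S=s]^2\le N_n\sum_{x^n\text{ light}}\mathbb E\big[\Pr(X^n=x^n\mid V^n,S=s)^2\big]\le\frac1n.$$
Let $\mathcal C$ be the set of words that satisfy (21) and fail to be light for some key. Then $|\mathcal C|\le e^{nR+o(n)}$ and $\tilde P[X^n\in\mathcal C]\ge\eta/6$ for large $n$.

*Step 3: A short list is visible to the warden.* Superadditivity and convexity of $t\mapsto t^q$ give
$$\|\tilde L\|_q^q\ge\sum_{x^n\in\mathcal C}\tilde P(x^n)^q\,e^{(q-1)\sum_iD_q(W_{x_i}\|W_0)}\ge(\eta/6)^q\,e^{(q-1)n(d^*-R-o(1))}.$$
Comparing with (17) proves (8).

Finally, let $\mathcal X=\{0,1\}$ and $q^*<q<\infty$, and identify $\psi$ with $t=\psi(1)$. Since $\theta_q<\min\{E_0,E_2\}$, we have $\Delta(\pi)>0$ and $G<c_{\max}$. Hence $\Psi$ consists of one $t\in(0,1)$, and $J_q(t)=\Delta(\pi)$. By Lemma 1, $J_q$ is convex, is $O(t^2)$ near $0$, and satisfies $J_q(1)\le\rho D_q(W_1\|W_0)$. Therefore $J_q(t)<t\rho D_q(W_1\|W_0)$, and (8) is positive.

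## VI. Conclusion

We characterized the Stein-exponent of covert distributed detection at every Rényi order above one, for unrestricted keys and null marginals of full support. On partially-connected DMCs, the exponents of [1] hold at all finite orders. On fully-connected DMCs, they hold exactly up to a critical order, beyond which covertness costs strictly more than an expected sublinear cost constraint. Stronger covertness can also raise the required key length from zero to linear in $n$.

We did not determine the full function $\theta_q(R)$. In particular, the exact keyless exponent at a general finite order above the critical one remains open.

## Appendix A: Proof of Lemma 1

*Part 1.* The objective in $J_q$ is jointly continuous on a compact set and convex in $\psi$. Hence $J_q$ is continuous and convex. The choice $T=W$ gives the lower bound. The upper bound follows from data processing and the identity
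$$\max_\nu\,[\rho D(\nu\|W_0)-D(\nu\|\psi W)]=\rho D_q(\psi W\|W_0).$$
By (1), $J_q$ vanishes only at $\delta_0$. So $G_q$ is concave, nondecreasing, eventually constant, and tends to $G_q(0)=0$ at the origin. It is therefore uniformly continuous.

Changing $\rho$ to $\rho'$ changes $J_q$ by at most $\xi=C|\rho-\rho'|$. The new value of $G$ at $\delta$ thus lies between $G_q((\delta-\xi)^+)$ and $G_q(\delta+\xi)$. This gives continuity of (4).

*Part 2.* Let $T$ attain $J_q(\psi)$, and put $g=(\psi T/W_0)^\rho$. Then $\|g\|_{1/\rho}=1$, so Hölder's inequality gives $\mathbb E\prod_ig(Z_i)\le\|L\|_q$. For each $x$ with $\psi(x)>0$, Jensen's inequality gives
$$\log\langle W_x,g\rangle\ge\langle T_x,\log g\rangle-D(T_x\|W_x).$$
Given any input of type $\psi$, the product therefore has mean at least $e^{nJ_q(\psi)}$.

*Part 3.* By symmetry, $L$ is constant on each output type class $\mathcal T_\nu$. Hence
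$$\|L\mathbf 1_{\mathcal T_\nu}\|_q=P_{Z^n}(\mathcal T_\nu)\,W_0^{\otimes n}(\mathcal T_\nu)^{-\rho}.$$
Up to polynomial factors, the first factor is at most $\max_{T:\psi T=\nu}e^{-n\sum_x\psi(x)D(T_x\|W_x)}$, and the second is at most $e^{n\rho D(\nu\|W_0)}$. Sum over $\nu$. ∎

## Appendix B: Proof of Lemma 3

Let $X^n\sim\mu$ have outputs $Y^n$ and $Z^n$. Let $\psi_i$ be the law of $X_i$ given $Y^{i-1}$, and put
$$m_i=1-\psi_i(0),\qquad\delta_i=\|\psi_i\Gamma-\Gamma_0\|_1.$$

Given $Y^n$, and independently of $X^n$, generate each $Y_i'$ from $Y_i$ by the maximal coupling of $\psi_i\Gamma$ with $\Gamma_0$, using fresh randomness for each $i$. Given both pasts, $Y_i'$ has law $\Gamma_0$. Hence $Y'^n\sim\Gamma_0^{\otimes n}$. Moreover, $\Pr[Y_i'\ne Y_i\mid X^n,Y^n]\le\delta_i/\gamma$. Since $\delta_i$ is a function of $Y^{i-1}$,
$$\Pr[X_i\ne0,\ Y_i'\ne Y_i]\le\mathbb E[m_i\delta_i]/\gamma.$$

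Let $K=\mu\Gamma/\Gamma_0^{\otimes n}$. For any two output sequences,
$$\frac{K(y'^n)}{K(y^n)}=\mathbb E\Big[\prod_i\frac{\Gamma_{X_i}(y_i')\,\Gamma_0(y_i)}{\Gamma_0(y_i')\,\Gamma_{X_i}(y_i)}\ \Big|\ Y^n=y^n\Big].$$
Each factor is at least $\gamma^2$, and it equals one unless $X_i\ne0$ and $y_i'\ne y_i$. Take logarithms, apply Jensen's inequality, and average. Since $\mathbb E\log K(Y^n)\ge0$ and $\mathbb E\log K(Y'^n)=-nF(\mu)$,
$$nF(\mu)\le C\sum_i\mathbb E[m_i\delta_i]\le C\Big(\sum_i\mathbb Em_i^2\Big)^{1/2}\Big(\sum_i\mathbb E\delta_i^2\Big)^{1/2}.\tag{22}$$

Let $\psi_i'$ be the law of $X_i$ given $(Y^{i-1},Z_{i+1}^n)$. Replacing $Z_i$ by $Y_i$ one coordinate at a time gives
$$nd-D(\mu\Gamma\|\Gamma_0^{\otimes n})=\sum_i\mathbb E\big[D(\psi_i'W\|W_0)-D(\psi_i'\Gamma\|\Gamma_0)\big]\ge\frac{1-\lambda}C\sum_i\mathbb Em_i^2.\tag{23}$$
The inequality uses (1) and Jensen's inequality. By (23), the chain rule and Pinsker's inequality, $\sum_i\mathbb E\delta_i^2\le2nd$.

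Also, $nd\ge\sum_iD(P_{Z_i}\|W_0)\ge\sum_i(\mathbb Em_i)^2/C$. Hence $\sum_i\mathbb Em_i^2\le\sum_i\mathbb Em_i\le Cn\sqrt d$, and (22) gives $F(\mu)\le Cd^{3/4}$.

If $\lambda<1$, then (23) gives $\sum_i\mathbb Em_i^2\le Cnd$. If $\Gamma_0$ lies outside the convex hull of the other rows, then $m_i\le C\delta_i$, which gives the same bound. In both cases, (22) yields $F(\mu)\le Cd$. ∎

## Appendix C: Proof of Lemma 4

Let $X^n\sim\mu_n$, and let $\delta\to0$ be the gap in the lemma. We generate auxiliary outputs sequentially. Let $\psi_i$ be the law of $X_i$ given $Y^{i-1}$, and put $e_i=\Gamma_{X_i}-\psi_i\Gamma$. Draw $Y_i$ from the pmf $\Gamma_0+ae_i$, where $a=\gamma/2$. Since $e_i$ has mean zero given $Y^{i-1}$, we have $Y^n\sim\Gamma_0^{\otimes n}$. Now
$$D(\Gamma_0+ae_i\|\Gamma_{X_i})=c(X_i)+D(\Gamma_0+ae_i\|\Gamma_0)+a\Big\langle e_i,\log\frac{\Gamma_0}{\psi_i\Gamma}\Big\rangle-a\Big\langle e_i,\log\frac{\Gamma_{X_i}}{\psi_i\Gamma}\Big\rangle.$$
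By $D\le\chi^2$, the second term is at most $\frac\gamma4\|e_i\|_1^2$. The third has mean zero. The last inner product is a symmetrized divergence, so it is at least $\|e_i\|_1^2$. Data processing and the chain rule give
$$nF(\mu_n)\le\sum_i\mathbb E\,c(X_i)-\frac\gamma4\sum_i\mathbb E\|e_i\|_1^2.$$
Consequently,
$$I(X^n;Y^n)=\sum_i\mathbb E\,D(\Gamma_0+ae_i\|\Gamma_0)\le\frac\gamma4\sum_i\mathbb E\|e_i\|_1^2\le n\delta.$$

Estimate $X_i$ by the input whose row is closest to $\psi_i\Gamma$. The rows are distinct, so an error requires $\|e_i\|_1\ge1/C$. The average error probability is thus at most $C\delta$. Fano's inequality gives $H(X^n|Y^n)=o(n)$, and hence $H(X^n)=o(n)$. ∎

## Appendix D: Critical Order in Example 1

Here $P_U$ is uniform and $P_V=(0.6,0.4)$. The pmf
$$\tilde\pi_0=\begin{pmatrix}0.25&0.25\\0.35&0.15\end{pmatrix}$$
has these marginals and the form (3), with $\phi=\pm\sigma$ and $\sigma=\frac12\log\frac53$. So $E_1=0.1\log\frac53$. By (3) and Pinsker's inequality,
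$$E(\pi)\ge E_1+\langle\pi-P_U,\phi\rangle\ge E_1-\sigma\sqrt{2\Delta(\pi)}.\tag{24}$$

The function $\omega=W_1/W_0-1$ takes the values $-12/31$ and $12/19$, with $W_0$-probabilities $0.62$ and $0.38$. Hence
$$\mathbb E\omega^2=\tfrac{144}{589},\qquad\mathbb E\omega^3>0.0597,\qquad\mathbb E\big[\omega^4\min\{1,1+\omega\}^{-3}\big]<0.121.$$
Let $q=1+c_{\max}^2/(\sigma^2\mathbb E\omega^2)$, which is the right side of (7) and lies in $[1.06,1.42]$. For $t\in[0,1]$, Taylor's formula with a fourth-order remainder gives
$$\mathbb E(1+t\omega)^q\le1+\binom q2t^2\,\mathbb E\omega^2+\binom q3t^3\Big(0.0597-\frac{3-q}4\cdot0.121\Big).$$
The last bracket is positive and $\binom q3<0$. By Lemma 1, $J_q(t)\le\frac{q-1}2t^2\,\mathbb E\omega^2$. Therefore $G_q(\delta)\ge\min\{c_{\max},\sigma\sqrt{2\delta}\}$. With (4) and (24), this gives $\theta_q\ge\min\{E_2,E_1\}=E_1$. Thus (7) holds with equality. ∎
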